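# THE COST OF TRACING THE GRADIENT PROJECTION CURVE IN CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of gradient evaluations needed to compute the continuous gradient projection curve is determined up to absolute constant factors. The objective function is concave with an $L$-Lipschitz gradient, the constraints are linear equalities, and the worst case is taken over all dimensions. Let $T$ be the time horizon, let $\tau=LT$ be large, and let $\varepsilon$ be a small tolerance relative to the a priori bound on the length of the curve. The number is $\sqrt{\tau/\varepsilon}+1/\varepsilon$ for deterministic methods. It is $\sqrt{\tau/\varepsilon}+\tau^{1/3}\varepsilon^{-2/3}$ for randomized methods, with error measured in the root mean square. The lower bounds apply to every method that uses values and gradients. The deterministic bound is attained by an explicit method, which also works on any closed convex set onto which one can project.

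## 1. Introduction

Tanabe [19] proposed to solve nonlinear programs by integrating a continuous version of Rosen's gradient projection method [15] with the Runge-Kutta-Merson formula. He argued that this follows the feasible surface more faithfully, and that unusually large steps are admissible. Two questions arise. How much work does it take to trace the curve, and how much can a better integrator save? We answer both for concave objective functions and linear equality constraints.

A fixed explicit Runge-Kutta formula has a bounded stability interval, so it needs on the order of $\tau=LT$ evaluations. For a quadratic objective, Krylov methods reduce this to $\sqrt\tau$, up to logarithmic factors [7]. Stabilized Runge-Kutta methods [8] exploit the same effect. They have been used for optimization [5] and to solve the stages of implicit formulas [1].

For general concave functions, the backward Euler method has first order accuracy independently of $L$ [16, 13]. Solving its steps by Nesterov's method [12] gives the estimate $\sqrt{\tau/\varepsilon}+1/\varepsilon$ with additional logarithmic factors. For general Lipschitz equations with fixed $L$, $T$ and dimension, the optimal orders are $1/\varepsilon$ for deterministic methods [9] and $\varepsilon^{-2/3}$ for randomized ones [6]. For stiff concave problems, classical arguments [11] yield a lower bound of order $\sqrt\tau$. We know of no earlier lower bound in which stiffness multiplies a power of $1/\varepsilon$.

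Our main result is such a bound. In the stiff range $\varepsilon\ge1/\tau$, with $\varepsilon$ small and the dimension large, every first-order method needs on the order of $\sqrt{\tau/\varepsilon}$ evaluations. Thus the nearly logarithmic dependence on accuracy in the quadratic case does not extend to concave functions, whatever formula, step control or randomization is used. We also remove the logarithms from the upper bound and settle the range $\varepsilon<1/\tau$, which is the only range where randomization helps.

The result is stated in § 2. Three basic estimates are proved in § 3, the algorithms are given in § 4, and the lower bounds in § 5.

## 2. The Statement of the Problem

We maximize $f$ over a set $V\subset R^n$, starting from $X^0\in V$.

**Assumption.**

1) $V$ is closed and convex.
2) $f$ is concave on $R^n$ and $\nabla f$ is $L$-Lipschitz.
3) $\sup_V f-f(X^0)\le\kappa^2$.

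Put $\phi=-f$. Let $F=\phi$ on $V$ and $F=+\infty$ elsewhere, and let $\Pi$ be the projection onto $V$. The gradient projection curve is the unique Lipschitz solution [3] of

$$-\dot X(t)\in\partial F(X(t))\ \text{ a.e.},\qquad X(0)=X^0. \tag{1}$$

Its velocity is the projection of $\nabla f$ onto the tangent cone of $V$. If $V$ is given by linear equalities with matrix $J$ of full row rank, (1) is Tanabe's system

$$\dot X=\Psi(X)\equiv[I-J^t(JJ^t)^{-1}J]\nabla f(X).$$

We have $\int_0^T\|\dot X\|^2dt\le\kappa^2$. Hence the length of the curve up to time $T$ is at most $\kappa\sqrt T$, as in [19, Corollary 6]. We take this as the unit of error.

A method is given $n,V,X^0,L,\kappa,T,\varepsilon$. An *evaluation* returns $f$ and $\nabla f$ at a point chosen, measurably, from the earlier answers and possibly a random seed. All other computation is free.

Let $N_{\rm det}$ be the least number of evaluations with which a deterministic method can guarantee an output $\hat X$ satisfying

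$$\|\hat X-X(T)\|\le\varepsilon\kappa\sqrt T$$

for all $n$, all affine $V$ and all $f$ satisfying the Assumption. Define $N_{\rm ran}$ in the same way for randomized methods, with the root mean square error on the left.

These numbers depend only on $\tau=LT$ and $\varepsilon$. Indeed, replacing $f(X)$ by $a^2bf(X/a)$ replaces $X(t)$ by $aX(bt)$, and the parameters $(L,T,\kappa)$ by $(bL,T/b,a\sqrt b\,\kappa)$.

**Theorem 1.** There are absolute constants $\tau_0,\varepsilon_0>0$ such that, for $\tau\ge\tau_0$ and $0<\varepsilon\le\varepsilon_0$,

$$N_{\rm det}\asymp\sqrt{\frac\tau\varepsilon}+\frac1\varepsilon,\qquad N_{\rm ran}\asymp\sqrt{\frac\tau\varepsilon}+\frac{\tau^{1/3}}{\varepsilon^{2/3}},$$

where $\asymp$ means equality up to absolute constant factors. The lower bounds hold already for $V=R^n$ and $f\in C^\infty$, with $n$ large depending on $\tau$ and $\varepsilon$. The deterministic upper bound holds for every closed convex $V$, and with the error measured uniformly on $[0,T]$.

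## 3. Theoretical Bases

Fix an integer $M\ge1$ and put

$$\delta=T/M^2,\qquad t_k=k^2\delta,\qquad h_k=t_{k+1}-t_k=(2k+1)\delta.$$

The backward Euler points are $p_0=X^0$ and

$$p_{k+1}=\arg\min_u\{F(u)+\|u-p_k\|^2/(2h_k)\},\qquad 0\le k<M.$$

Put $q_k=(p_k-p_{k+1})/h_k\in\partial F(p_{k+1})$ and $q_{-1}=0$. Let $p(t)$ be the piecewise linear interpolant. The following is the estimate of Nochetto, Savaré and Verdi [13], specialized to this mesh.

**Proposition 2.** We have

$$\max_{0\le t\le T}\|p(t)-X(t)\|\le3\kappa\sqrt T/M,\qquad \sum_kh_k^2\|q_k-q_{k-1}\|^2\le11\delta\kappa^2 .$$

*Proof.* Since $q_k\in\partial F(p_{k+1})$, the number $D_k=F(p_k)-F(p_{k+1})-h_k\|q_k\|^2$ is nonnegative. Hence $\sum h_k\|q_k\|^2\le\kappa^2$. For $k\ge1$ we also have $F(p_k)-F(p_{k+1})\le h_k\langle q_{k-1},q_k\rangle$, so that

$$2D_k/h_k+\|q_k-q_{k-1}\|^2\le\|q_{k-1}\|^2-\|q_k\|^2 .$$

Multiply by $h_k^2$ and sum by parts over $k\ge1$. Since $h_1^2=9\delta h_0$ and $h_{k+1}^2-h_k^2\le8\delta h_k$, the sum is at most $9\delta\kappa^2$. Also $2h_0D_0+h_0^2\|q_0\|^2\le2\delta\kappa^2$. Therefore

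$$\sum_k\bigl(2h_kD_k+h_k^2\|q_k-q_{k-1}\|^2\bigr)\le11\delta\kappa^2 .$$

At $t=t_k+\theta h_k$, the subgradient inequalities at $X(t)$ and $p_{k+1}$ and the convexity of $F$ give

$$\frac12\frac d{dt}\|p-X\|^2\le F(p)-F(p_{k+1})-(1-\theta)h_k\|q_k\|^2\le(1-\theta)D_k .$$

Integration gives $\|p-X\|^2\le\sum h_kD_k\le5.5\,\delta\kappa^2$. ∎

Next we replace a backward Euler step by $m$ explicit stages. Let $z,\hat z\in V$ and $h>0$. Put $a_i=i/(2L)$, $B_i=i(i+1)/(4L)$ and $v_0=y_0=\hat z$. For $i=1,\dots,m$ compute

$$\begin{aligned}
u_i&=(B_{i-1}y_{i-1}+a_iv_{i-1})/B_i,\\
v_i&=\Pi\Bigl(\frac{h\hat z+B_iz+h\sum_{l\le i}a_l\nabla f(u_l)}{h+B_i}\Bigr),\\
y_i&=(B_{i-1}y_{i-1}+a_iv_i)/B_i,
\end{aligned}$$

and return

$$z^+=\Pi\Bigl(z+\frac h{B_m}\sum_{l\le m}a_l\nabla f(u_l)\Bigr). \tag{2}$$

The stages are a form of Nesterov's method [12]. Returning (2) instead of $y_m$ follows the extragradient idea of Solodov and Svaiter [17]. It makes the errors of successive steps add in squares.

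**Lemma 3.** Let $p$ be any point, let $p^+$ be its backward Euler successor with step $h$, and put $\Delta=(z-z^+)-(p-p^+)$. Then

$$\|z^+-p^+\|^2+\tfrac12\|\Delta\|^2\le\|z-p\|^2+\frac{8Lh}{m^2}\|z^+-\hat z\|^2 .$$

*Proof.* Let $\ell_i\le\phi$ be the tangent affine function of $\phi$ at $u_i$. Let $\psi(u)=\|u-z\|^2/(2h)$ on $V$ and $\psi=+\infty$ elsewhere. The point $v_i$ minimizes the 1-strongly convex function

$$\Omega_i(u)=\tfrac12\|u-\hat z\|^2+\sum_{l\le i}a_l(\ell_l+\psi)(u).$$

We claim that $\Omega_i(v_i)\ge B_i(\phi+\psi)(y_i)$. This is clear for $i=0$. By induction, convexity and $B_i\ge La_i^2$,

$$\begin{aligned}
\Omega_i(v_i)&\ge B_{i-1}(\ell_i+\psi)(y_{i-1})+a_i(\ell_i+\psi)(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\\
&\ge B_i\bigl[(\ell_i+\psi)(y_i)+\tfrac L2\|y_i-u_i\|^2\bigr]\ \ge\ B_i(\phi+\psi)(y_i).
\end{aligned}$$

Put $\ell=\sum a_l\ell_l/B_m$, $y=y_m$, $e=y-z^+$ and $\rho=h\|z^+-\hat z\|^2/B_m$. Since $\Omega_m(v_m)\le\Omega_m(z^+)$, the claim gives

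$$(\phi+\psi)(y)\le(\ell+\psi)(z^+)+\rho/(2h). \tag{3}$$

The point $z^+$ minimizes $\ell+\psi$, which is $(1/h)$-strongly convex and lies below $\phi+\psi$. Hence (3) implies $\|e\|^2\le\rho$.

Let $g=(z-z^+)/h$ and $q=(p-p^+)/h$, so that $\Delta=h(g-q)$. The optimality of $z^+$ gives $F(u)\ge\ell(z^+)+\langle g,u-z^+\rangle$ for all $u$. As $q\in\partial F(p^+)$,

$$F(y)\ge\ell(z^+)+\langle g,p^+-z^+\rangle+\langle q,y-p^+\rangle .$$

On the other hand, (3) can be written as

$$F(y)\le\ell(z^+)+\langle g,e\rangle+(\rho-\|e\|^2)/(2h).$$

With $d=z^+-p^+$, these two inequalities yield $-2\langle\Delta,d\rangle\le2\langle\Delta,e\rangle-\|e\|^2+\rho$. Since $z-p=d+\Delta$, we obtain

$$\|d\|^2\le\|z-p\|^2-\|\Delta-e\|^2+\rho\le\|z-p\|^2-\tfrac12\|\Delta\|^2+2\rho .$$

Finally, $B_m\ge m^2/(4L)$. ∎

The last estimate is the basis of the main lower bound. It shows that $M$ linear systems with a common matrix can be $M$ times as expensive as one. The Gaussian conditioning in its proof is that used for a single system by Braverman, Hazan, Simchowitz and Woodworth [2].

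Fix integers $K\ge2$ and $M,N\ge1$. For a large integer $\nu$, let $Z$ be a $K\nu\times(K-1)\nu$ matrix of independent standard normal variables, and put $W=Z^tZ/(K\nu)$. Let $\mathbf e_0,\dots,\mathbf e_{M-1}$ be the first $M$ coordinate vectors.

**Lemma 4.** Let $v_1,\dots,v_N$ be chosen successively, each $v_k$ being a measurable function of $Wv_1,\dots,Wv_{k-1}$. Let $S$ be their span. As $\nu\to\infty$, the following hold with probability tending to one, uniformly in the rule of choice.

1) The eigenvalues of $W$ lie in $[1/(5K^2),4]$, and $\frac34K\le\langle\mathbf e_j,W^{-1}\mathbf e_j\rangle\le2K$ for all $j$.

2) $\displaystyle\sum_{j=0}^{M-1}\max_{v\in S}\{2\langle\mathbf e_j,v\rangle-\langle v,Wv\rangle\}\le2N.$

*Proof.* The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13]. This gives the eigenvalue bounds, because $1-\sqrt{1-1/K}\ge1/(2K)$. The number $K\nu/\langle\mathbf e_j,W^{-1}\mathbf e_j\rangle$ is the squared distance of one column of $Z$ from the span of the others. It has the law $\chi^2_{\nu+1}$, and 1) follows.

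For 2) we may orthonormalize the $v_k$. If a vector depends linearly on the earlier ones, we substitute a new direction, which only enlarges $S$. Let $S_k$ be the span of $v_1,\dots,v_k$, and let $U_k=ZS_k$. Let $\mathcal G_k$ be the $\sigma$-field generated by $Zv_l$ and $Z^tZv_l$ for $l\le k$. Let $Z_k$ be the compression of $Z$ to a map $S_k^\perp\to U_k^\perp$, extended by zero on $S_k$.

Given $\mathcal G_k$, the map $Z_k$ is standard Gaussian and $Z-Z_k$ is known. To see this by induction, condition on $\mathcal G_{k-1}$, which determines $v_k$. The new information consists of two vectors:

- $x_k=Z_{k-1}v_k$, which is standard normal in $U_{k-1}^\perp$;
- the projection $x_k'$ of $Z_{k-1}^tx_k/\|x_k\|$ onto $S_k^\perp$, which is standard normal in $S_k^\perp$ and independent of $x_k$.

These are one column and one row of a Gaussian matrix in suitable orthonormal bases. The remaining block $Z_k$ is therefore again standard Gaussian.

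Let $\tilde v_k$ be $v_k$ minus its $W$-orthogonal projection onto $S_{k-1}$. Then $Z\tilde v_k=x_k$, and

$$\pi_k\equiv\langle\tilde v_k,W\tilde v_k\rangle=\frac{\|x_k\|^2}{K\nu},\qquad \frac{W\tilde v_k}{\pi_k}=v_k+n_k,\qquad n_k=\frac{x'_k}{\|x_k\|}\perp v_k .$$

Let $R_0$ have the columns $\mathbf e_j$, and define the residual matrices

$$R_k=R_0-\sum_{l\le k}W\tilde v_l\tilde v_l^{\,t}R_0/\pi_l .$$

Then $R_0^t\tilde v_k=R_{k-1}^tv_k$, and hence $R_k=R_{k-1}-(v_k+n_k)v_k^tR_{k-1}$. Since the $\tilde v_k$ are $W$-orthogonal, the sum in 2) equals

$$\sum_{k=1}^N\|R_{k-1}^tv_k\|^2/\pi_k. \tag{4}$$

The range of $R_{k-1}$ is determined by $\mathcal G_{k-1}$ and has dimension at most $M$. Thus, with probability tending to one, for all $k\le N$ we have $\pi_k\ge0.9$ and $\|n_k\|\le1$, and the projection of $n_k$ onto that range has norm at most $1/(8N)$. For $r$ in that range and $\alpha=\langle v_k,r\rangle$,

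$$\|r-\alpha(v_k+n_k)\|^2=\|r\|^2-\alpha^2(1-\|n_k\|^2)-2\alpha\langle r,n_k\rangle\le\Bigl(1+\frac1{4N}\Bigr)\|r\|^2 .$$

Hence the operator norms satisfy $\|R_k\|^2\le e^{1/4}$, and each term of (4) is at most 2. ∎

## 4. Computational Algorithm

The deterministic algorithm uses the mesh of § 3. Put $z_0=X^0$ and $g_{-1}=0$. For $k=0,\dots,M-1$, obtain $z_{k+1}$ from (2) with

$$z=z_k,\qquad \hat z=\Pi(z_k-h_kg_{k-1}),\qquad h=h_k,\qquad m=\lceil22\sqrt{Lh_k}\,\rceil,$$

and put $g_k=(z_k-z_{k+1})/h_k$. Let $z(t)$ be the piecewise linear interpolant. All evaluation points are feasible, and $\kappa$ need not be known.

**Theorem 5.** Under the Assumption, the algorithm makes at most $M+22\sqrt{\tau M}$ evaluations, and

$$\max_{0\le t\le T}\|z(t)-X(t)\|\le4\kappa\sqrt T/M .$$

*Proof.* The count follows from $\sum\sqrt{h_k}\le\sqrt{MT}$. Put $\Delta_k=h_k(g_k-q_k)$ and $\Delta_{-1}=0$. Since $z_{k+1}\in V$ and $h_k\le3h_{k-1}$ for $k\ge1$,

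$$\|z_{k+1}-\hat z\|\le h_k\|g_k-g_{k-1}\|\le\|\Delta_k\|+3\|\Delta_{k-1}\|+h_k\|q_k-q_{k-1}\| .$$

Moreover $8Lh_k/m^2\le1/60$. Summing Lemma 3 and using Proposition 2, we get

$$\|z_{k+1}-p_{k+1}\|^2+\frac12\sum_{l\le k}\|\Delta_l\|^2\le\frac1{60}\Bigl(30\sum_{l\le k}\|\Delta_l\|^2+33\delta\kappa^2\Bigr).$$

The sums cancel, so $\|z_k-p_k\|\le\kappa\sqrt T/M$ for all $k$. The same bound holds for the interpolants, and Proposition 2 completes the proof. ∎

For high accuracy we use a random intermediate point, as in Stengle [18], and reuse the preceding gradient, as in Popov [14]. Let $V$ be affine. Now take $t_k=T(k/N)^{3/2}$ and $h_k=t_{k+1}-t_k$. Let the $\theta_k$ be independent and uniform on $[0,1]$. Starting from $z_0=u_{-1}=X^0$, compute

$$u_k=z_k+\theta_kh_k\Psi(u_{k-1}),\qquad z_{k+1}=z_k+h_k\Psi(u_k),\qquad 0\le k<N .$$

**Theorem 6.** If $V$ is affine and $N\ge10\tau$, these $N+1$ evaluations give

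$$E\|z_N-X(T)\|^2\le64\,\kappa^2T\,\tau/N^3 .$$

*Proof.* On $V$, convexity and smoothness give the standard inequality

$$\|\Psi(X)-\Psi(Y)\|^2\le-L\langle\Psi(X)-\Psi(Y),X-Y\rangle . \tag{5}$$

Applied along the curve, it yields $\|\ddot X\|^2\le-\frac L2\frac d{dt}\|\dot X\|^2$ almost everywhere. Since $\|\Psi(X^0)\|^2\le2L\kappa^2$, integration by parts gives

$$\int_0^T(t+1/L)\|\ddot X\|^2dt\le\tfrac32L\kappa^2. \tag{6}$$

The steps are increasing and satisfy $1\le h_kN^{3/2}/(T\sqrt{k+1})\le3/2$. Hence $Lh_k\le0.15$ and $h_{k+1}\le3h_k$. Let $J_k=[t_{k-1},t_{k+1}]$, with $t_{-1}=0$, and let $o_k$ be the oscillation of $\dot X$ on $J_k$. Then

$$o_k^2\le2h_k\int_{J_k}\|\ddot X\|^2dt,\qquad h_k^3\le\frac{27T^2t_{k+1}}{8N^3}\le\frac{27T^2(t+1/L)}{8N^3}\quad(t\in J_k). \tag{7}$$

Put $s_k=t_k+\theta_kh_k$, $s_{-1}=0$, $d_k=z_k-X(t_k)$ and $b_k=\Psi(u_k)-\dot X(s_k)$. Thus $b_{-1}=0$, and

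$$d_{k+1}=d_k+h_kb_k+\bigl[h_k\dot X(s_k)-X(t_{k+1})+X(t_k)\bigr].$$

The bracket has conditional mean zero and norm at most $h_ko_k$. Also

$$\|u_k-X(s_k)-d_k\|\le h_k(\|b_{k-1}\|+o_k).$$

By (5), therefore, $\langle b_k,d_k\rangle\le-\|b_k\|^2/L+h_k\|b_k\|(\|b_{k-1}\|+o_k)$. Expanding the square, we find

$$E\|d_{k+1}\|^2\le E\|d_k\|^2+(4h_k^2-2h_k/L)E\|b_k\|^2+h_k^2E\|b_{k-1}\|^2+3h_k^2o_k^2 .$$

After summation, the coefficient of $E\|b_k\|^2$ is at most $13h_k^2-2h_k/L\le0$. So $E\|d_N\|^2\le3\sum h_k^2o_k^2$. The $J_k$ cover almost every point at most twice, and (6) and (7) give the result. ∎

## 5. Worst-Case Examples

In this section $V$ is the whole space and $X^0=0$. We describe the convex function $\phi=-f$. Fix the following $C^\infty$ functions of one variable.

- $\Theta$ is convex, $\Theta=0$ on $(-\infty,-1]$, and $\Theta'=1$ on $[0,\infty)$.
- $\omega(u)=u$ for $|u|\le1$, and $\omega(u)=0$ for $|u|\ge2$.
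- $0\le\beta\le1$, $\beta$ is supported in $(0,1)$, and $\beta=1$ on $[\frac14,\frac34]$.
- $0\le\gamma\le1$, $\gamma$ is supported in $(\frac14,\frac34)$, and $\gamma\not\equiv0$.
- $0\le\chi\le1$, $\chi=0$ on $(-\infty,\frac14]$, and $\chi=1$ on $[\frac12,\infty)$.

The positive constants $c,C$ and those in $O(\cdot)$ depend only on these functions. The number $\eta>0$ will be a sufficiently small absolute constant.

Both examples have the Euclidean coordinates $s,w_0,\dots,w_{M-1}$. With $\sigma=s/\sqrt M$, put

$$\phi_0=\tfrac12(\sigma-14M)^2+\sum_{j=0}^{M-1}\Theta\Bigl(\sqrt{1+w_j^2}-\sigma+j\Bigr),\qquad T=M/2 .$$

The variable $\sigma$ acts as a clock. We call $j<\sigma<j+1$ the $j$-th *window*. A force applied to $w_j$ in this window leaves a permanent displacement.

The function $\phi_0$ is convex and nonnegative, and $\phi_0(0)\le100M^2$. Its Hessian satisfies

$$d\sigma^2\le\nabla^2\phi_0\le C(ds^2+\|dw\|^2)$$

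everywhere. In the $j$-th window the $j$-th function $\Theta$ has slope one, so

$$\nabla^2\phi_0\ge d\sigma^2+5^{-3/2}dw_j^2\qquad(j<\sigma<j+1,\ |w_j|\le2). \tag{8}$$

**Lemma 7.** Let $\phi=\phi_0+\varrho$ be convex with Lipschitz gradient, where the smooth function $\varrho$ may involve further variables. Suppose that $\varrho(0)=0$, $\varrho\ge-1$ and $|\partial\varrho/\partial\sigma|\le1$. Suppose also that each $r_j=-\partial\varrho/\partial w_j$ vanishes outside the $j$-th window and satisfies $|r_j|\le\bar r\le1$. Then:

1) The Assumption holds with $\kappa=11M$, and $\kappa\sqrt T\le8M^{3/2}$.
2) On $[0,T]$ we have $5\le\dot\sigma\le16$ and $|w_j|\le\bar r$.
3) Writing the curve as a function of $\sigma$,

$$w_j(T)=\int_j^{j+1}\exp\Bigl(-\int_\sigma^{j+5/2}\frac{\mu_j}{\dot\sigma}\,d\sigma'\Bigr)\frac{r_j}{\dot\sigma}\,d\sigma,\qquad \mu_j=\frac{\Theta'\bigl(\sqrt{1+w_j^2}-\sigma+j\bigr)}{\sqrt{1+w_j^2}}\in[0,1]. \tag{9}$$

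*Proof.* Part 1) follows from $\phi(0)-\inf\phi\le100M^2+1$. The equations of the curve are

$$\dot\sigma=14-\frac\sigma M+\frac1M\sum_j\Theta'\Bigl(\sqrt{1+w_j^2}-\sigma+j\Bigr)-\frac1M\frac{\partial\varrho}{\partial\sigma},\qquad \dot w_j=-\mu_jw_j+r_j .$$

While $0\le\sigma\le8M$, the first gives $5\le\dot\sigma\le16$. So $\sigma$ stays in this range up to time $T$, and $\sigma(T)\ge5M/2\ge M+3/2$. Each window lasts at most $1/5$, whence $|w_j|\le\bar r$. Consequently $\mu_j=0$ once $\sigma\ge j+5/2$. Variation of constants gives (9). ∎

The first example holds even against stronger information. A *strong evaluation* accepts a point $Y$ and a number $h\ge0$. It returns the solution $U$ of $U=Y+h\nabla f(U)$, together with $f$ and all its derivatives at $U$. The case $h=0$ includes an ordinary evaluation.

**Example 1.** For an integer $P\ge1$ and numbers $\xi_{ji}\in[-1,1]$, let

$$\phi=\phi_0-\frac\eta{P^2}\sum_{j=0}^{M-1}\sum_{i=0}^{P-1}\xi_{ji}\,\gamma\bigl(P(\sigma-j)-i\bigr)\,\omega(Pw_j).$$

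Hiding small bumps in this way is the classical device for initial value problems [9, 6].

**Theorem 8.** Let $\tau\ge\tau_0$ and $\varepsilon\le\varepsilon_0$. Even with strong evaluations, a deterministic method needs at least $c/\varepsilon$ of them. A randomized method needs at least $c\min\{1/\varepsilon,\ \tau^{1/3}\varepsilon^{-2/3}\}$.

*Proof.* The bumps lie in the disjoint strips $i<P(\sigma-j)<i+1$. Each has Hessian $O(\eta)(d\sigma^2+dw_j^2)$ and vanishes for $|w_j|\ge2$. By (8), $\phi$ is convex when $\eta$ is small. Also $LT\le C_1M$ for an absolute constant $C_1$.

Lemma 7 applies with $\bar r=O(\eta/P)$. Along the curve we therefore have $\omega(Pw_j)=Pw_j$ and $\partial\varrho/\partial\sigma=O(\eta^2/P)$. Hence $\dot\sigma$ and $\mu_j$ differ by $O(\eta^2/P)$ from the functions of $\sigma$ obtained for $\xi=0$, $w=0$. Substitution in (9) gives

$$w_j(T)=\sum_i\alpha_{ji}\xi_{ji}+O(\eta^3/P^2),\qquad \alpha_{ji}\ge c\eta/P^2, \tag{10}$$

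where the $\alpha_{ji}$ do not depend on $\xi$.

A strong evaluation depends on at most one $\xi_{ji}$, whose index is determined by $(Y,h)$. To see this, let $U_0$ be the answer for $\xi=0$. If $U_0$ lies in no strip, it is the answer for every $\xi$. Otherwise, keep only the bump of the strip containing $U_0$. The new solution lies in the same strip, for if it did not, it would solve the equation for $\xi=0$ and equal $U_0$. It therefore solves the equation for the full $\xi$, and that solution is unique.

For a deterministic method take $M=1$, and answer at most $P/2$ evaluations with $\xi=0$. Then set the unread coefficients all to $1$, or all to $-1$. The method cannot distinguish the two functions. By (10), their values of $w_0(T)$ differ by at least $c\eta/P$. Taking $P$ to be a small multiple of $1/\varepsilon$ proves the first assertion.

For a randomized method let the $\xi_{ji}$ be independent fair signs. After at most $MP/2$ evaluations, at least half of them are unread, and these are still independent and fair. By (10), the root mean square error is at least

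$$c\eta\sqrt M\,P^{-3/2}-C\eta^3\sqrt M\,P^{-2}.$$

For a fixed small $\eta$, this is at least $2c_1M^{-1}P^{-3/2}\kappa\sqrt T$ with an absolute constant $c_1>0$. Choose

$$M=\lfloor\min\{\tau/C_1,\ c_1/\varepsilon\}\rfloor,\qquad P=\lfloor(c_1/(M\varepsilon))^{2/3}\rfloor .$$

Then the error exceeds $\varepsilon\kappa\sqrt T$ for some $\xi$, and $MP\ge cM^{1/3}\varepsilon^{-2/3}$. ∎

In the second example each window hides one sign. The sign can be read only at a point which approximately solves a stiff linear system, while the curve itself passes through such points. All the windows share one matrix, and Lemma 4 shows that the sharing does not help a method.

**Example 2.** Take $W$ as in Lemma 4, and adjoin a variable $\zeta\in R^{(K-1)\nu}$. For a large absolute constant $\Lambda$, put

$$A=5\Lambda K^2W,\qquad b_j=\sqrt{5\Lambda K}\,\mathbf e_j,\qquad E_j(v)=2\langle b_j,v\rangle-\langle v,Av\rangle .$$

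For signs $\xi_j=\pm1$, let

$$\phi=\phi_0+\tfrac12\langle\zeta,A\zeta\rangle-\eta\sum_j\beta(\sigma-j)\,\omega(\langle b_j,\zeta\rangle)-\eta^3\sum_j\xi_j\,\gamma(\sigma-j)\,\chi\bigl(E_j(\zeta/\eta)\bigr)\,\omega(w_j).$$

**Theorem 9.** If $1/\tau\le\varepsilon\le\varepsilon_0$, then $N_{\rm ran}\ge c\sqrt{\tau/\varepsilon}$.

*Proof.* Let $\mathcal A$ be the event in part 1) of Lemma 4, and suppose first that it occurs. Put $y=A^{1/2}\zeta$ and $c_j=A^{-1/2}b_j$. Then

$$\Lambda I\preceq A\preceq20\Lambda K^2I,\qquad \tfrac34\le\|c_j\|^2\le2,\qquad E_j(\zeta/\eta)=\|c_j\|^2-\|y/\eta-c_j\|^2 .$$

*The function is admissible.* Work in the variables $(\sigma,y,w)$. At any point at most one index $j$ contributes to the last two sums. The first has Hessian $O(\eta)(d\sigma^2+\|dy\|^2)$. In the second, the derivatives of $\chi(E_j(\zeta/\eta))$ of order $a\le2$ in $y$ are $O(\eta^{-a})$. So its Hessian is $O(\eta)(d\sigma^2+\|dy\|^2+dw_j^2)$, and it vanishes for $|w_j|\ge2$.

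The quadratic term contributes $\|dy\|^2$. By (8), $\phi$ is convex for a small $\eta$ independent of $\Lambda$. Moreover $LT\le C\Lambda K^2M$, and Lemma 7 applies with $\bar r=O(\eta^3)$.

*The curve records every sign.* Put $e=y-\eta\sum_j\beta(\sigma-j)c_j$, so that $e(0)=0$. As long as $\|e\|\le\eta/2$, we have $|\langle b_j,\zeta\rangle|\le1$. Further, whenever $\gamma(\sigma-j)\ne0$,

$$E_j(\zeta/\eta)=\|c_j\|^2-\|e/\eta\|^2\ge\tfrac12,$$

so that $\chi=1$ and $\chi'=0$ there. Hence $\dot\zeta=-A\zeta+\eta\sum\beta(\sigma-j)b_j$, that is,

$$\dot e=-Ae-\eta\,\dot\sigma\sum_j\beta'(\sigma-j)c_j .$$

It follows that $\|e\|\le C\eta/\Lambda$. Fix $\Lambda$ so that this is at most $\eta/4$. By continuity the estimate then holds on all of $[0,T]$. Thus $r_j=\eta^3\xi_j\gamma(\sigma-j)$ along the curve, and (9) gives

$$\xi_jw_j(T)\ge c_2\qquad(0\le j<M) \tag{11}$$

with an absolute constant $c_2>0$.

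*A method reads few signs.* Let $W$ be random and let the $\xi_j$ be independent fair signs. Consider a method making at most $N\le MK/16$ evaluations. If $\mathcal A$ fails, we answer by the same formulas, and continue arbitrarily wherever the method is undefined.

An evaluation at $(s,w,\zeta)$ can be computed from the single product $W\zeta$ and at most one sign. The sign $\xi_j$ is needed only if $\sigma$ lies in the $j$-th window and $E_j(\zeta/\eta)>1/4$. In that case we call it *read*.

For fixed signs and a fixed random seed, the vectors $\zeta$ are chosen as in Lemma 4. Let $S$ be their span. Rescaling $v$ gives

$$\max_{v\in S}E_j(v)=\frac1K\max_{v\in S}\{2\langle\mathbf e_j,v\rangle-\langle v,Wv\rangle\}.$$

On the event in part 2) of Lemma 4, at most $8N/K\le M/2$ signs are therefore read. For large $\nu$, with probability at least $1/2$, the event $\mathcal A$ occurs and at least $M/2$ signs are unread.

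Condition on $W$, the seed and the signs read. These determine the output $\hat X$ and its coordinates $\hat w_j$, while the unread signs remain fair. Each unread sign satisfies $\xi_j\hat w_j\le0$ with probability at least $1/2$. By (11),

$$E\bigl[1_{\mathcal A}\|\hat X-X(T)\|^2\bigr]\ge c_2^2M/8 .$$

Hence, on some admissible function, the root mean square error is at least $c_3M^{-1}\kappa\sqrt T$, while $LT\le C_2K^2M$. Here $c_3$ and $C_2$ are absolute constants.

Finally put

$$c_4=\min\{c_3/2,\ 1/(4C_2)\},\qquad M=\lfloor c_4/\varepsilon\rfloor,\qquad K=\lfloor\sqrt{\tau/(C_2M)}\rfloor .$$

For $1/\tau\le\varepsilon\le\varepsilon_0$ we have $M\ge1$, $K\ge2$ and $LT\le\tau$. The error exceeds $\varepsilon\kappa\sqrt T$, and $MK\ge c\sqrt{\tau/\varepsilon}$. ∎

*Proof of Theorem 1.* If $\varepsilon\ge1/\tau$, then $1/\varepsilon\le\tau^{1/3}\varepsilon^{-2/3}\le\sqrt{\tau/\varepsilon}$. Theorem 5 with $M=\lceil4/\varepsilon\rceil$ and Theorem 9 give both assertions, since $N_{\rm ran}\le N_{\rm det}$.

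If $\varepsilon<1/\tau$, these inequalities are reversed, and $\tau\le\tau^{1/3}\varepsilon^{-2/3}$. Theorems 5 and 6 give the upper bounds, and Theorem 8 gives the lower bounds. ∎

**Corollary 10.** If $\tau\ge\tau_0$ and $1/\tau\le\varepsilon\le\varepsilon_0$, the number of strong evaluations needed for unconstrained problems is of exact order $1/\varepsilon$, with or without randomization. It is attained by the backward Euler method on the mesh of § 3.

*Proof.* Combine Proposition 2 with Theorem 8. ∎

## 6. Concluding Remark

In the stiff range, an optimal method takes about $1/\varepsilon$ steps with about $\sqrt{\tau\varepsilon}$ stages each. The steps can thus be far longer than a fixed explicit formula permits, as Tanabe hoped. On the class considered here, however, the additional stages buy stability and cannot buy a higher order of accuracy.

The lower bounds apply to any class of programs that contains the unconstrained concave ones. The upper bounds use convexity, and we do not claim them for curved equality constraints or for the squared slack system of [19]. The cost in a fixed dimension, and the cost under bounds on higher derivatives, are not determined here.
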